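# The Secrecy Sum Capacity of the Gaussian Two-Way Wire-Tap Channel to Within 0.123 Bit at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the secrecy sum rate of Tekin and Yener can be raised on the Gaussian two-way wire-tap channel (GTW-WT). We assume independent noises, fixed positive eavesdropper gains $h_1,h_2$ and weak secrecy, and we allow adaptive encoders. As both powers tend to infinity, the rate can be raised by $\frac12\log\kappa$, for an explicit algebraic function $\kappa(h_1,h_2)$. This gain is asymptotically optimal among codes with uncorrelated inputs, and no code exceeds it by more than $\frac12\log\frac{32}{27}<0.123$ bit in the limit. If the ratio of the powers also tends to zero or infinity, the gain is optimal among all codes. The scheme distills a key from the users' jamming noise. We find the secret-key capacity of this Gaussian source under unlimited interactive discussion, at all positive jamming powers.

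## I. Introduction

Shannon [1] founded the study of information-theoretic secrecy, and Wyner [2] showed that channel noise can provide it. Maurer [3] and Ahlswede and Csiszár [4] showed how public discussion turns correlated observations into secret keys.

In [5], Tekin and Yener introduced the two-way wire-tap channel, in which an eavesdropper hears the superposition of two users' signals. They gave an achievable secrecy sum rate for the Gaussian case, and showed that one user can help the other by jamming. Their encoders ignore the received signals. Without secrecy constraints, this costs nothing [6].

Reference [7] added artificial noise and key exchange. Pierrot and Bloch [8], whose scheme is the closest to ours, observed that the artificial noise leaves behind a correlated source. They extracted a key from it by one-way discussion. Strong secrecy is treated further in [9], [10]. Reference [11] separates adaptive from non-adaptive codes for some binary channels under one-sided secrecy.

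He and Yener [12] gave an outer bound for adaptive codes. At a fixed power ratio it is within a constant of the achievable rates, and the constant depends on the gains. For unit gains and equal, large powers, these works place the possible improvement over [5] between 0.5 and 1.5 bits.

In this paper, we narrow that interval to approximately $[0.914,\,1.036]$ bits. For independent noises and any fixed positive gains, we obtain the following under weak secrecy.

- The high-power secrecy sum capacity is determined to within 0.123 bit.
- It is determined to within $o(1)$ if the inputs are required to be uncorrelated, or if the power ratio tends to zero or infinity. In the latter case we also determine, to within $o(1)$, the secrecy capacity when only the stronger user has a message.
- The interactive secret-key capacity of the source of [8] is determined exactly.

The gain comes from what the users reconcile. Each reconciles a single linear combination of the noise that it sent and the noise that it received. The one-way key capacity of vector Gaussian sources is known [13], but the optimum here uses discussion in both directions.

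Our converses use the auxiliary receivers of Gohari and Anantharam [14] and the dependence balance argument of Hekstra and Willems [15]. Gohari and Kramer [16] combined these two tools into a general bound. Our contribution on this side is an auxiliary receiver that matches the scheme, and an estimate of the resulting bound over all input laws. We do not close the last 0.123 bit when the powers are comparable.

## II. System Model and Problem Statement

We use the standard form of [5]. User $k\in\{1,2\}$ sends $X_k$ with power $P_k$. After canceling its own signal, the other user sees $X_k$ in unit Gaussian noise. The eavesdropper sees $\sqrt{h_1}X_1+\sqrt{h_2}X_2$ in unit Gaussian noise, where $h_1,h_2>0$.

Put $U_k=\sqrt{h_k}X_k$ and $Q_k=h_kP_k$. After scaling the users' outputs, the channel is
$$Y_2=U_1+E_1,\qquad Y_1=U_2+E_2,\qquad Z=U_1+U_2+E_0. \tag{1}$$
The noises $E_0,E_1,E_2$ are white, mutually independent and Gaussian, with variances $1,h_1,h_2$.

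The messages $W_1,W_2$ are independent and uniform, and we write $W=(W_1,W_2)$. The input $U_{ki}$ at time $i$ is a function of $W_k$, private randomness $\omega_k$ and the past outputs $Y_k^{i-1}$. We require $\sum_{i=1}^nU_{ki}^2\le nQ_k$. There is no public channel and no initial key.

**Definition 1.** The pair $(R_1,R_2)$ is *achievable* if, for every $\epsilon>0$, there are codes of arbitrarily large length $n$ with rates at least $R_k-\epsilon$, error probability at most $\epsilon$, and
$$H(W|Z^n)\ge H(W)-n\epsilon .$$
It is achievable with *uncorrelated inputs* if, in addition, $\left|\frac1n\sum_i\mathbb E[U_{1i}U_{2i}]\right|\le\epsilon$.

Let $C_\Sigma$ and $C_\Sigma^{\rm u}$ be the suprema of $R_1+R_2$ in these two cases. Codes with uncorrelated inputs may still be adaptive.

## III. Achievable Rates

Logarithms are to base 2, and $\mathsf h(\cdot)$ denotes differential entropy. We define
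$$g(x)=\tfrac12\log(1+x),\qquad R_0(\mathbf Q)=g(Q_1/h_1)+g(Q_2/h_2)-g(Q_1+Q_2).$$
When positive, $R_0(\mathbf Q)$ is the full-power sum rate of [5, Theorem 1].

Suppose that user $k$ adds independent jamming noise $J_k\sim\mathcal N(0,s_k)$ to its codeword. Once the codewords are removed, user 1, user 2 and the eavesdropper hold, respectively,
$$A=(J_1,\;J_2+E_2),\qquad B=(J_2,\;J_1+E_1),\qquad \zeta=J_1+J_2+E_0. \tag{2}$$
This is the source of [8]. For a function $F_1$ of $A$ and a function $F_2$ of $B$, let
$$K(F_1,F_2)=I(F_1;B)+I(F_2;A)-I(F_1;F_2)-I(F_1,F_2;\zeta). \tag{3}$$
For discrete variables this equals $H(F_1,F_2|\zeta)-H(F_1|B)-H(F_2|A)$. The same holds with differential entropies for the Gaussian variables below.

**Theorem 1.** *Let $0<s_k<Q_k$. Let $G_1$ and $G_2$ be functions of $A$ and $B$, respectively, with at most $L$ values each, where*
$$2\log L<g\Big(\frac{Q_k-s_k}{1+s_1+s_2}\Big),\qquad k=1,2. \tag{4}$$
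*Put $\rho_1=g(P_1)-g(s_1/h_1)-H(G_1|B)$ and $\rho_2=g(P_2)-g(s_2/h_2)-H(G_2|A)$. Every pair satisfying*
$$0\le R_k<\rho_k,\qquad R_1+R_2<R_0(\mathbf Q)-R_0(\mathbf s)+K(G_1,G_2) \tag{5}$$
*is achievable with uncorrelated inputs.*

*Proof:* See Appendix A.

We apply this to fine quantizations of
$$F_1=J_2+E_2-p\,h_2J_1,\qquad F_2=J_1+E_1-q\,h_1J_2, \tag{6}$$
where $p,q\in\mathbb R$. Define
$$\pi_1=\frac1{s_1}+\frac1{h_1}+h_2p^2,\qquad \pi_2=\frac1{s_2}+\frac1{h_2}+h_1q^2,$$
$$\kappa_{\mathbf s}(p,q)=\Big(1+\frac1{\pi_1}\Big)\Big(1+\frac1{\pi_2}\Big)-\frac{(1-p-q)^2}{\pi_1\pi_2}. \tag{7}$$

**Lemma 1.** *The variables (6) satisfy $K(F_1,F_2)=R_0(\mathbf s)+\frac12\log\kappa_{\mathbf s}(p,q)$. Finite quantizations of them approach this value.*

*Proof:* See Appendix B.

The term $R_0(\mathbf s)$ cancels in (5). The key therefore repays the rate lost to jamming and leaves a surplus of $\frac12\log\kappa_{\mathbf s}(p,q)$.

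## IV. Maximization of Sum Rate

Let $d$ be the root in $(0,1)$ of
$$(h_1+h_2)\,d\,\sqrt{(1+d)^2+4h_1h_2}=h_1h_2(1-d)^2. \tag{8}$$
The left side increases from zero and the right side decreases to zero, so the root exists and is unique. Set
$$w=\sqrt{(1+d)^2+4h_1h_2},\qquad \ell=\frac{w-1-d}{2},\qquad \kappa=1+\frac{\ell(1+\ell)}{dw}. \tag{9}$$

**Lemma 2.** *There are $p,q>0$ such that $\kappa_{\mathbf s}(p,q)\to\kappa$ as $s_1,s_2\to\infty$. Moreover, $1+h_1+h_2<\kappa<(1+h_1)(1+h_2)$.*

*Proof:* See Appendix B.

For the converse, define $r\in(0,\frac13]$ and $\gamma$ by
$$\frac{4r}{1+3r^2}=\frac{2\sqrt{Q_1Q_2}}{Q_1+Q_2},\qquad \gamma=(1-r^2)(1+3r^2). \tag{10}$$
Then $1<\gamma\le32/27$, and $\gamma\to1$ as $Q_1/Q_2$ tends to zero or infinity. With $\sigma^2=1-d+\ell$ and $Q_{\min}=\min(Q_1,Q_2)$, put
$$\delta=\sum_{j\ge0}2^{-j-1}g\big(2^j\sigma^2/Q_{\min}\big).$$
By dominated convergence, $\delta\to0$ as $Q_{\min}\to\infty$.

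**Theorem 2.** *For the channel (1), at all positive gains and powers,*
$$C_\Sigma\le\frac12\log\frac{\gamma\,\kappa\,P_1P_2}{h_1P_1+h_2P_2}+\delta .$$
*The same bound holds for $C^{\rm u}_\Sigma$ with $\gamma$ replaced by 1.*

*Proof:* See Appendix C.

Our main result follows.

**Theorem 3.** *Fix $h_1,h_2>0$ in (1), and let $\min(P_1,P_2)\to\infty$. Then*
$$C_\Sigma^{\rm u}=R_0(\mathbf Q)+\tfrac12\log\kappa+o(1),$$
$$C_\Sigma^{\rm u}\le C_\Sigma\le C_\Sigma^{\rm u}+\tfrac12\log\gamma+o(1).$$
*If also $P_1/P_2$ tends to zero or infinity, then $C_\Sigma=R_0(\mathbf Q)+\frac12\log\kappa+o(1)$.*

*Proof:* We have $R_0(\mathbf Q)=\frac12\log\frac{P_1P_2}{Q_1+Q_2}+o(1)$, so Theorem 2 gives the upper bounds.

Given $\epsilon>0$, Lemmas 1 and 2 provide $\mathbf s,G_1,G_2$, not depending on the powers, with
$$K(G_1,G_2)-R_0(\mathbf s)\ge\tfrac12\log\kappa-\epsilon.$$
For large powers, (4) holds and $\rho_k=g(P_k)-O(1)>0$. Also, $\rho_1+\rho_2$ exceeds the sum bound in (5), because $g(Q_1+Q_2)\to\infty$. Theorem 1 then gives $C^{\rm u}_\Sigma\ge R_0(\mathbf Q)+\frac12\log\kappa-\epsilon$. ∎

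## V. Cooperative Jamming

Suppose that only user 2 has a message and that user 1 acts as a helper. Let $C_{2\to1}$ be the supremum of $R_2$ such that $(0,R_2)$ is achievable. The jamming scheme of [5] attains $g(P_2)-g(Q_2/(1+Q_1))$. In the regime of the next theorem, this is $\frac12\log(h_1P_1/h_2)+o(1)$. The optimal scheme replaces $h_1$ by $\kappa$.

**Theorem 4.** *Fix $h_1,h_2>0$ in (1). If $P_1\to\infty$ and $P_2/P_1\to\infty$, then*
$$C_{2\to1}=\tfrac12\log(\kappa P_1/h_2)+o(1).$$

*Proof:* By Theorem 3, $C_\Sigma$ has this expansion, and $C_{2\to1}\le C_\Sigma$. In the proof of Theorem 3, $\rho_2=g(P_2)-O(1)$ eventually exceeds the sum bound in (5). The whole sum rate can therefore be assigned to user 2. ∎

The choice (6) is also optimal for key generation at finite jamming powers. Let $S(\mathbf s)$ be the secret-key capacity of the i.i.d. source (2) under unlimited interactive public discussion [3], [4].

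**Theorem 5.** *For all $h_1,h_2,s_1,s_2>0$,*
$$S(\mathbf s)=R_0(\mathbf s)+\tfrac12\log\max_{p,q\ge0,\;p+q\le1}\kappa_{\mathbf s}(p,q).$$

*Proof:* See Appendix D.

For comparison, let $h_1,h_2\le1$ and $v_k=s_kh_k/(s_k+h_k)$. As an observation of $A$, $\zeta$ is then a stochastically degraded version of $B$. The one-way key capacity from user 1 is thus $I(A;B)-I(A;\zeta)=R_0(\mathbf s)+g(v_2)$ [4], [13]. From user 2 it is $R_0(\mathbf s)+g(v_1)$. Both are strictly below $S(\mathbf s)$, since already $\kappa_{\mathbf s}(0,0)=1+v_1+v_2$.

## VI. Numerical Results and Conclusions

For $h_1=h_2=1$, we find $d=2/\sqrt3-1$, $p=q=2-\sqrt3$ and
$$\kappa=\frac{9+3\sqrt3}{4}\approx3.549 .$$
The gain is 0.914 bit. One-way key generation, as in [8], gains at most $g(1)=0.5$ bit.

The table gives the limiting excess over $R_0(\mathbf Q)$, in bits, as $P_1=P_2\to\infty$. The second column includes the cooperative jamming scheme of [5].

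| $(h_1,h_2)$ | Achievable in [5] | Achievable here | Upper bound here | Upper bound of [12] |
|---|---|---|---|---|
| (0.1, 0.1) | 0 | 0.137 | 0.260 | 0.638 |
| (1, 1) | 0 | 0.914 | 1.036 | 1.500 |
| (0.5, 1.5) | 0.292 | 0.893 | 0.976 | 1.161 |
| (10, 10) | 1.661 | 2.445 | 2.568 | 3.161 |

For $h_1=h_2=h\to\infty$, (8) gives $d\to3-2\sqrt2$, and so $\kappa/h\to(3+2\sqrt2)/2$. Take equal powers $P$, and let first $P$ and then $h$ grow. Our sum rate then exceeds the capacity $g(P)$ of one link by 0.27 bit, whereas cooperative jamming stays 0.5 bit below it.

In conclusion, at high power the sum rate of [5] can be improved by $\frac12\log\kappa$ with uncorrelated inputs, and by less than 0.123 bit more with arbitrary inputs. We leave open the exact constant at comparable powers, as well as the secrecy capacity at finite power.

## Appendix A: Achievability Proof

The inequalities in Theorem 1 are strict. By continuity, we may assume that the true power limits are slightly larger than $Q_1,Q_2$.

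We use one elementary fact. If $M$ takes values in a finite set $\mathcal M$ and $\Pr[Z\ne Z']\le\epsilon$, then conditioning on the indicator of $Z\neq Z'$ gives
$$|H(M|Z)-H(M|Z')|\le1+\epsilon\log|\mathcal M|. \tag{11}$$

**1) Inner protocol.** Fix a small $\eta>0$, and use $\beta$ blocks of length $n$. User $k$ has independent uniform data $M_k=(M_k^1,\dots,M_k^\beta)$, each part of rate $\rho_k-2\eta$.

For each block $b$ and user $k$, draw an independent codebook $V_k^b(\mu,x)$ with i.i.d. $\mathcal N(0,Q_k-s_k)$ entries. Here $\mu$ ranges over the values of $M_k^b$, and $x$ ranges over $\{1,\dots,L\}^n$. Let $\mathcal C$ denote all the codebooks. In block $b$, user $k$ sends
$$V_k^b(M_k^b,G_k^{b-1})+J_k^b,$$
where $J_k^b$ is fresh jamming noise and $G_k^0$ is a fixed sequence.

Each user decodes the other's codeword and subtracts it. This gives user 1 a sequence $A^b$ and user 2 a sequence $B^b$ of samples of (2). They apply $G_1$ and $G_2$ symbolwise to obtain $G_1^b$ and $G_2^b$. A user that is about to exceed its energy budget sends zeros from then on.

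We analyze the *ideal* system, in which the true codewords are subtracted and no user falls silent. There, $(A^b,B^b,\zeta^b)$ is i.i.d. and independent of the data and of $\mathcal C$.

Decoding uses side information as in [17]. For $b\ge2$, user 2 lists the sequences $x$ with
$$\Pr[G_1^{b-1}=x\,|\,B^{b-1}]\ge2^{-n(H(G_1|B)+\eta)}.$$
The list has at most $2^{n(H(G_1|B)+\eta)}$ entries, contains $G_1^{b-1}$ with probability tending to one, and is independent of the current codebook. The candidate codewords therefore have rate at most $g(P_1)-g(s_1/h_1)-\eta$. This is below the mutual information between a codeword symbol and $Y_2$, so joint typicality decoding succeeds with probability tending to one. Block 1 and the other direction are handled in the same way.

By the law of large numbers, with probability tending to one the energy budgets are met and $|\sum_iU_{1i}U_{2i}|\le n\beta\eta$. Call a decoding error or a violation of these conditions a *failure*. The real and ideal systems agree unless a failure occurs.

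**2) Equivocation.** Let $M=(M_1,M_2)$, let $\mathbf G=(G_1^b,G_2^b)_{1\le b<\beta}$, and let $\mathbf Z$ be the eavesdropper's whole observation.

Given $M$, block $b$ is a Gaussian multiple-access channel with $L^n$ random codewords per user and noise variance $1+s_1+s_2$. By (4), its index pair $(G_1^{b-1},G_2^{b-1})$ can be decoded from $\mathbf Z$. The law of the indices is irrelevant, since the error probability averaged over codebooks is the same for all index pairs. Hence $H(\mathbf G|M,\mathbf Z,\mathcal C)=o(n)$, and
$$H(M|\mathbf Z,\mathcal C)=H(M)+H(\mathbf G)-\mathsf h(\mathbf Z|\mathcal C)+\mathsf h(\mathbf Z|M,\mathbf G,\mathcal C)-o(n).$$

We have $\mathsf h(\mathbf Z|\mathcal C)\le\frac{n\beta}2\log2\pi e(1+Q_1+Q_2)$. Since $(M,\mathbf G,\mathcal C)$ determines all transmitted codewords,
$$H(\mathbf G)+\mathsf h(\mathbf Z|M,\mathbf G,\mathcal C)=n\beta\,\mathsf h(\zeta)+n(\beta-1)H(G_1,G_2|\zeta).$$
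Combining these gives
$$\frac{H(M|\mathbf Z,\mathcal C)}{n\beta}\ge R_0(\mathbf Q)-R_0(\mathbf s)+K(G_1,G_2)-4\eta-\frac{2\log L}{\beta}-o(1). \tag{12}$$
By (11), this also holds in the real system.

Let $\epsilon_n\to0$ be the average failure probability. The codebooks whose failure probability exceeds $\sqrt{\epsilon_n}$ have total probability at most $\sqrt{\epsilon_n}$. The normalized equivocation is bounded, so some remaining codebook satisfies (12). Fix it.

Let $\hat M_k$ be the other user's estimate of $M_k$. By Fano's inequality, $e_k=H(M_k|\hat M_k)=o(n)$. Taking $\eta$ small, then $\beta$ large, then $n$ large, we obtain
$$n\beta R_k+e_k+\eta<H(M_k),\qquad n\beta(R_1+R_2)+e_1+e_2+2\eta<H(M|\mathbf Z). \tag{13}$$

**3) Binning.** Run the inner protocol $m$ times independently. Use independent random binnings to produce:

- $\Lambda_k$ from $M_k^m$, with $e_k+\eta$ bits per run;
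- $D_k$ from $M_k^m$, with $n\beta R_k$ bits per run;
- a key $\mathsf K$ from $(M_1^m,M_2^m)$, of the same length as $(D_1,D_2)$.

Let $m\to\infty$. By the Slepian–Wolf theorem, $M_k^m$ is recoverable from $(\hat M_k^m,\Lambda_k)$.

We also use privacy amplification [18], [19]. It states that a random bin index of a finite-valued i.i.d. source is asymptotically uniform and independent of the side information, in total variation, if its rate is below the conditional entropy. Revealing further functions of the source lowers this threshold by at most their rate. By (13), $(D_k,\Lambda_k)$ is asymptotically uniform, and $\mathsf K$ is asymptotically uniform and independent of $(\mathbf Z^m,\Lambda_1,\Lambda_2)$.

Following [19], we now give user $k$ a uniform pair $(D_k,\Lambda_k)$ and let it draw $M_k^m$ from the conditional law. Since $M_1^m$ and $M_2^m$ are independent, this changes the joint law by $o(1)$. By averaging, we can fix the binnings and the values of $\Lambda_1,\Lambda_2$ to obtain a *round* with the following properties.

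- With probability $1-o(1)$, it delivers the uniform inputs $D_1,D_2$ and both users learn $\mathsf K$.
- With probability $1-o(1)$, the time average of $U_1U_2$ has magnitude at most $3\eta$.
- $H(\mathsf K|\mathbf Z^m)\ge mn\beta(R_1+R_2)-o(m)$.

**4) Chaining.** We use the keys as one-time pads, in the manner of [7], [12]. Round 0 carries dummy data. In round $t=1,\dots,t_0$, the input pair is $D^t=W^t\oplus\mathsf K^{t-1}$, where $W^t$ is a fresh message pair.

If the true keys are used, the rounds are i.i.d., because $W^t$ is uniform. The rounds other than $t-1$ determine $D^t$ and all later messages. Conditioning on those rounds gives
$$H(W^t\,|\,W^{t+1},\dots,W^{t_0},\text{all eavesdropper outputs})\ge H(\mathsf K|\mathbf Z^m).$$
Summing over $t$ shows that the total leakage is $o(m)$. By (11), the same holds when the decoded keys are used.

The time average of $U_1U_2$ is bounded by the power constraints, so its mean has magnitude at most $3\eta+o(1)$. Taking $\eta$ small and $t_0,m$ large proves Theorem 1. ∎

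## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Write $J=(J_1,J_2)$, $F=(F_1,F_2)$ and $\mathbf 1=(1,1)^{\mathsf T}$. The inverse covariance matrix of $J$ given $F$ is
$$\Pi=\begin{pmatrix}\pi_1&-(p+q)\\-(p+q)&\pi_2\end{pmatrix}. \tag{14}$$
Given $(F,\zeta)$ it is $\Pi+\mathbf 1\mathbf 1^{\mathsf T}$, with determinant $\pi_1\pi_2\kappa_{\mathbf s}(p,q)$. Given $\zeta$ alone, its determinant is $(1+s_1+s_2)/(s_1s_2)$. Thus
$$\mathsf h(F|\zeta)=\mathsf h(J|\zeta)+\mathsf h(E_1,E_2)-\mathsf h(J|F,\zeta)=\frac12\log\frac{(2\pi e)^2h_1h_2s_1s_2\,\pi_1\pi_2\,\kappa_{\mathbf s}}{1+s_1+s_2}.$$
Also,
$$\operatorname{Var}(F_1|B)=\frac{h_2s_1\pi_1}{1+s_1/h_1},\qquad \operatorname{Var}(F_2|A)=\frac{h_1s_2\pi_2}{1+s_2/h_2}.$$
Substituting in $K=\mathsf h(F|\zeta)-\mathsf h(F_1|B)-\mathsf h(F_2|A)$ gives the formula.

The four terms of (3) are finite. Each is the limit of its quantized version along refining finite partitions that generate the Borel sets. ∎

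**Lemma 2.** Put $c=1-d$, $u=1+d+\ell$ and $h_+=h_1+h_2$. From (8) and (9),
$$\ell u=h_1h_2,\qquad \ell+u=w,\qquad h_+=\frac{c^2\ell u}{dw},\qquad u+d\ell=(1+d)(1+\ell). \tag{15}$$
Since $cu+dw=u+d\ell$, it follows that
$$h_++c\ell=\frac{c\ell(1+d)(1+\ell)}{dw}=c(1+d)(\kappa-1). \tag{16}$$

Define
$$a_k=\frac{d(h_k+\ell)}{(1+d)h_k},\qquad z_k=(1-a_k)h_k=\frac{h_k-d\ell}{1+d}.$$
Using $c^2+4d=(1+d)^2$, we find
$$a_1^2h_1+a_2^2h_2=\frac{d^2(h_+w/u+4\ell)}{(1+d)^2}=d\ell. \tag{17}$$
Hence $(1-a_1)^2h_1+a_2^2h_2=2z_1-h_1+d\ell=cz_1$, and likewise with the indices exchanged. In particular, $z_k>0$. Next, (15)–(17) give
$$z_1z_2=\frac{\ell\,(uw-c^2\ell u+d^2\ell w)}{w(1+d)^2}=\frac{\ell(u+d\ell)^2}{w(1+d)^2}=\frac{\ell(1+\ell)^2}{w},$$
$$a_1z_1+a_2z_2=a_1h_1+a_2h_2-d\ell=\frac{d(h_++c\ell)}{1+d}=\frac{c\ell(1+\ell)}{w}.$$

Take $p=a_2/z_1$ and $q=a_1/z_2$. Then $\tau=p+q=c/(1+\ell)$, and $\pi_k\to c/z_k$ as $s_k\to\infty$. Since $2(1+\ell)-c=w$, the limit of (7) is
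$$1+\frac{z_1+z_2}{c}+\frac{\tau(2-\tau)z_1z_2}{c^2}=1+\frac{h_+-2d\ell}{c(1+d)}+\frac\ell c=1+\frac{h_++c\ell}{c(1+d)}=\kappa .$$

The lower bound on $\kappa$ follows from (16), because $c(1+d)<1$. The upper bound follows from (7), because the limit of $\pi_k$ exceeds $1/h_k$. ∎

## Appendix C: Proof of Theorem 2

**1) The auxiliary receiver.** We keep the notation of Appendix B. Let $\tilde E$ be independent white Gaussian noise of variance $c(d+\ell)$, and put
$$T=U_1+U_2+E_T,\qquad E_T=a_1E_1+a_2E_2+cE_0+\tilde E .$$
By (17),
$$\operatorname{Var}E_T=c+\ell=\sigma^2,\qquad \operatorname{Var}(E_T|E_1,E_2)=c(1+\ell),$$
$$\operatorname{Var}(E_T-E_0)=d+\ell,\qquad \operatorname{Var}(E_T-E_k)=\frac{c(u+h_k)}{1+d}\quad(k=1,2).$$
By (15) and $w^2=(1+d)^2+4\ell u$,
$$(u+h_1)(u+h_2)=u(w+h_+)=\frac{u(1+d)^2(d+\ell u)}{dw}=(1+d)^2(1+\ell)\,\kappa .$$
The last step uses $d+\ell u=(d+\ell)(1+\ell)$ and $u(d+\ell)=dw+\ell(1+\ell)$. Consequently,
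$$\sum_{k=0}^2\mathsf h(E_T-E_k)-\mathsf h(\tilde E)-\mathsf h(E_1,E_2,E_T)=\frac12\log\frac{\kappa}{2\pi e\,h_1h_2}. \tag{18}$$

**2) Dependence balance.** This step follows [14]–[16]. Let $A_i=(W_1,\omega_1,Y_1^i)$ and $B_i=(W_2,\omega_2,Y_2^i)$ be the users' views at time $i$. Each of $A_n,B_n$ determines $W$ with error probability at most $\epsilon$. Secrecy and Fano's inequality give
$$H(W)-n\epsilon\le H(W|T^n)+I(W;T^n|Z^n),$$
$$H(W|T^n)\le I(A_n;B_n|T^n)+2+2\epsilon H(W). \tag{19}$$
Since $T-Z=E_T-E_0$ and $\tilde E^n$ is independent of the real system,
$$I(W;T^n|Z^n)\le n\,[\mathsf h(E_T-E_0)-\mathsf h(\tilde E)]. \tag{20}$$

We now bound the increase of $I(A_i;B_i|T^i)$ at time $i$. Write $A',B'$ for $A_{i-1},B_{i-1}$, drop the time index, and condition every term on $T^{i-1}$. By the chain rule,
$$\begin{aligned}
&I(A',Y_1;B',Y_2|T)-I(A';B')\\
&\quad=I(A';Y_2,T|B')-I(A';T)+I(Y_1;B',Y_2|A',T)\\
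&\quad=\mathsf h(Y_2,T|B')+\mathsf h(Y_1,T|A')-\mathsf h(T)-\mathsf h(E_1,E_2,E_T).
\end{aligned}$$
Since $B'$ determines $U_2$,
$$\mathsf h(Y_2,T|B')\le\mathsf h(U_1+E_1,U_1+E_T|U_2)\le\mathsf h(E_T-E_1)+\mathsf h(U_1+E_T|U_2).$$
The symmetric bound holds for $\mathsf h(Y_1,T|A')$.

Sum over $i$, starting from $I(A_0;B_0)=0$, and use (18)–(20). This yields
$$\frac{(1-2\epsilon)H(W)-2}{n}-\epsilon\le\frac12\log\frac{\kappa}{2\pi e\,h_1h_2}+\Psi, \tag{21}$$
where
$$\Psi=\mathsf h(U_1+E_T|U_2)+\mathsf h(U_2+E_T|U_1)-\mathsf h(U_1+U_2+E_T).$$
Here and for the rest of this appendix, $U_k=U_{ki}$ for a uniformly random time $i$. All information quantities involving the inputs are conditioned on $\Theta=(i,T^{i-1})$. The inputs are bounded, and $\mathbb EU_k^2\le Q_k$.

**3) Smoothing.** For a pair $V=(V_1,V_2)$, let
$$\Psi_0(V)=\mathsf h(V_1|V_2)+\mathsf h(V_2|V_1)-\mathsf h(V_1+V_2).$$
Let $N,N_1,N_2$ be fresh independent standard Gaussians, and put $V_k^t=U_k+\sqrt tN_k$. We claim that
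$$\Psi\le\sum_{j\ge0}2^{-j-1}\,\Psi_0\big(V^{2^j\sigma^2}\big). \tag{22}$$

Define
$$\psi(t)=\mathsf h(U_1+U_2+\sqrt tN),\qquad \phi_1(t)=\mathsf h(U_1+\sqrt tN|U_2),\qquad \Delta(t)=\psi(t)-\psi(\sigma^2),$$
and define $\phi_2$ symmetrically. The difference $\psi(t)-\phi_1(t)=I(U_2;U_1+U_2+\sqrt tN)$ is nonincreasing in $t$. Thus, for $t\ge\sigma^2$,
$$\phi_1(\sigma^2)\le\phi_1(t)-\Delta(t)\le\mathsf h(V_1^t|V_2^t)-\Delta(t),$$
where the second inequality is data processing. The same holds for $\phi_2$.

Since $\mathsf h(V_1^t+V_2^t)=\psi(2t)$, we obtain
$$\Psi\le\Psi_0(V^t)+\Delta(2t)-2\Delta(t).$$
Put $t=2^j\sigma^2$, multiply by $2^{-j-1}$, and sum over $0\le j<j_0$. The $\Delta$ terms telescope to $2^{-j_0}\Delta(2^{j_0}\sigma^2)$. This tends to zero because $\Delta(t)=O(\log t)$, which proves (22).

**4) Uncorrelated inputs.** Let $\lambda=Q_2/(Q_1+Q_2)$. For any $V$,
$$\Psi_0(V)=\mathsf h(V_1|V_1+V_2)-I(V_1;V_2)\le\mathsf h\big(\lambda V_1-(1-\lambda)V_2\big).$$
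If $|\mathbb EU_1U_2|\le\epsilon$, the Gaussian maximum entropy bound gives
$$\Psi_0(V^t)\le\frac12\log2\pi e\Big[\frac{Q_1Q_2}{Q_1+Q_2}\Big(1+\frac t{Q_{\min}}\Big)+\frac\epsilon2\Big].$$
Substituting in (22) and (21), and letting $n\to\infty$ and $\epsilon\to0$, proves the bound on $C_\Sigma^{\rm u}$.

**5) Arbitrary inputs.** We use the entropy form of the geometric Brascamp–Lieb inequality [20], [21], stated after a linear change of variables:

> Let $\Sigma$ be positive definite. Let the weights $\theta_j>0$ and the nonzero vectors $b_j$ satisfy $\Sigma^{-1}=\sum_j\theta_j\,b_jb_j^{\mathsf T}/(b_j^{\mathsf T}\Sigma b_j)$. Then $\mathcal N(0,\Sigma)$ maximizes $\mathsf h(V)-\sum_j\theta_j\mathsf h(b_j^{\mathsf T}V)$ over all random vectors with finite variance and finite differential entropy.

Let $\Sigma$ have diagonal entries $Q_1,Q_2$ and off-diagonal entry $-r\sqrt{Q_1Q_2}$. Let $b_1,b_2$ be the coordinate vectors, and let $b_3=\mathbf 1$. By (10),
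$$b_3^{\mathsf T}\Sigma b_3=\frac{(1-r^2)(Q_1+Q_2)}{1+3r^2}=\frac{(1-r^2)\sqrt{Q_1Q_2}}{2r}.$$
Put $x_1=r\sqrt{Q_1/Q_2}$ and $x_2=r\sqrt{Q_2/Q_1}$. Comparing matrix entries shows that the required identity holds with
$$\theta_1=\frac{1-x_1}{1-r^2},\qquad\theta_2=\frac{1-x_2}{1-r^2},\qquad\theta_3=\frac12 .$$

We have $x_1+x_2=(1+3r^2)/2<1$ and $x_1x_2=r^2$, so each $x_k\ge r^2$. Hence $\theta_1,\theta_2\le1$ and $\theta_1+\theta_2=3/2$. The numbers $2\theta_1-1$ and $2\theta_2-1$ are therefore nonnegative and sum to one. Now write
$$\Psi_0(V)=2\Big[\mathsf h(V)-\sum_{j=1}^3\theta_j\mathsf h(b_j^{\mathsf T}V)\Big]+\sum_{k=1}^2(2\theta_k-1)\,\mathsf h(V_k).$$
For $V=V^t$ and each value of $\Theta$, the bracket is at most its value at $\mathcal N(0,\Sigma)$. Also, $\mathsf h(V_k^t)\le\frac12\log2\pi eQ_k+g(t/Q_{\min})$. It follows that
$$\Psi_0(V^t)\le\Psi_0\big(\mathcal N(0,\Sigma)\big)+g\Big(\frac t{Q_{\min}}\Big)=\frac12\log\frac{2\pi e\,\gamma\,Q_1Q_2}{Q_1+Q_2}+g\Big(\frac t{Q_{\min}}\Big).$$
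Substituting in (22) and (21) proves the bound on $C_\Sigma$. ∎

## Appendix D: Proof of Theorem 5

**Achievability.** The users quantize (6) and publish Slepian–Wolf bin indices at rates just above $H(G_1|B)$ and $H(G_2|A)$. Privacy amplification on the pair $(G_1,G_2)$ then gives any key rate below $K(G_1,G_2)$. Lemma 1 completes this direction.

**Converse.** For any auxiliary variable $T$, the bound of [14] gives
$$S(\mathbf s)\le I(A;B|T)+I(A,B;T|\zeta). \tag{23}$$
The argument applies to continuous sources. For a key $\mathsf K$ and a public transcript $\mathsf D$,
$$H(\mathsf K|\mathsf D,\zeta^n)\le H(\mathsf K|\mathsf D,T^n)+I(\mathsf K;T^n|\mathsf D,\zeta^n).$$
The first term is at most $nI(A;B|T)+o(n)$, since public discussion cannot increase conditional mutual information. The second is at most $nI(A,B;T|\zeta)$. We construct a $T$ for which (23) is tight.

*The maximizer.* If $|p|+|q|\le1$, replacing $(p,q)$ by $(|p|,|q|)$ does not decrease (7). Otherwise, replacing it by $(|p|,|q|)/(|p|+|q|)$ increases (7). So the maximum over $\mathbb R^2$ is attained at a point $(p^*,q^*)$ of the stated triangle.

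This point is not the origin, where the partial derivatives are positive. Nor is it on the edge $p+q=1$. There, shrinking $(p,q)$ raises the first term of (7) to first order and changes the second only to second order. Hence $\tau=p^*+q^*\in(0,1)$.

*The auxiliary variable.* Let $F^*$ be the pair (6) at $(p^*,q^*)$. Let $\tilde E\sim\mathcal N(0,1/\tau-1)$ be independent of the source, and set
$$T=\zeta+\mu\,\mathbb E[\zeta|F^*]+\tilde E,\qquad \mu=\frac{\operatorname{Var}\tilde E}{\operatorname{Var}(\zeta|F^*)}.$$
Keep $T$ fixed, and let $F=(F_1,F_2)$ vary with $(p,q)$. By the chain rule,
$$\begin{aligned}
I(A;B|T)&=\mathsf h(F|T)-\mathsf h(F_1|B,T)-\mathsf h(F_2|A,T)+I(A;B|F,T),\\
I(A,B;T|\zeta)&=\mathsf h(F|\zeta)-\mathsf h(F|T,\zeta)+I(A,B;T|F,\zeta).
\end{aligned}$$
So the right side of (23) exceeds $K(F_1,F_2)$ by
$$I(F_1;T|B)+I(F_2;T|A)+I(A;B|F,T)+I(F;\zeta|T)+I(A,B;T|F,\zeta). \tag{24}$$

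The last three terms vanish at $F=F^*$, for the following reasons.

- Given $F^*$, the views $A$ and $B$ are equivalent to $J_1$ and $J_2$. The variable $T$ is equivalent to $J_1+J_2$ plus independent noise of variance $1/\tau$. By (14), the resulting inverse covariance $\Pi+\tau\mathbf 1\mathbf 1^{\mathsf T}$ is diagonal.
- By the choice of $\mu$, $\mathbb E[\zeta|F^*,T]=T/(1+\mu)$, which does not depend on $F^*$. For jointly Gaussian variables, this is conditional independence.
- $T$ is a function of $(F^*,\zeta)$ plus independent noise.

All five terms of (24) are smooth and nonnegative in $(p,q)$. Their sum is minimized at $(p^*,q^*)$, because $K$ is maximized there. The last three terms vanish there and so have zero gradient. The second term does not depend on $p$. Hence $I(F_1;T|B)$ is stationary in $p$ at $p^*$.

Condition on $B$. The centered linear functionals of $A$ form a Euclidean plane under conditional covariance. Let $\hat T$ be the projection of $T$ onto this plane. If $\hat T=0$, then $I(F_1;T|B)=0$.

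Otherwise, the squared conditional correlation of $F_1$ and $T$ is a positive multiple of $\cos^2\vartheta$, where $\vartheta$ is the angle between $F_1$ and $\hat T$. By (6), $d\vartheta/dp\ne0$. Stationarity therefore forces $F_1^*$ to be orthogonal or parallel to $\hat T$.

The parallel case would give $I(A;T|B,F_1^*)=0$. This is false: given $(B,F_1^*)$, $T$ equals $J_1+E_0+\tilde E$ plus a known quantity, and $J_1$ still has positive variance. Thus $I(F_1^*;T|B)=0$, and by symmetry $I(F_2^*;T|A)=0$.

All terms of (24) vanish at $F^*$, so $S(\mathbf s)\le K(F_1^*,F_2^*)$. ∎
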